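# The Value of Reallocation in Area Protection on Graphs

Claude

*Autonomous unpublished manuscript*

*a theoretical study of mobile and stationary defenders deployed before the attack*

**Keywords:** area protection, adversarial path-finding, single-stage allocation, multi-stage allocation, multicut, pebble motion

**Abstract.** In area protection, defenders occupy vertices of a graph to keep attackers from their individual targets. We ask how many defenders can be saved by letting them move during the attack. We assume that the defenders know the targets, deploy first, and must stop every attacker forever, and that the attackers start in dead ends that are not targets. Let $\sigma$ and $\mu$ be the numbers of stationary and mobile defenders needed. On 4-connected grids with obstacles, mobility saves at most a constant factor, and a stationary defense of size $O(\mu)$ can be computed in polynomial time. On arbitrary graphs, $\sigma\le 70\mu\log_2(2\sigma)$ whenever a defense is needed at all. The logarithm cannot be replaced by a constant: we construct arbitrarily large instances with $\sigma=\Omega(\mu\sqrt{\log\sigma})$.

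## 1 INTRODUCTION

The *Area Protection Problem* (APP) of Ivanová and Surynek (2017) is a game between two teams on a graph. Each *attacker* tries to reach its own target. The *defenders* cannot capture or push anybody and can only stand in the way.

Ivanová and Surynek distinguish *multi-stage* allocation, in which defenders may be redirected at any time, from *single-stage* allocation, in which each defender is sent to one vertex and stays there. They prove PSPACE-hardness for the former and design heuristics for the latter. We ask how much is lost by the restriction to a single stage.

There is reason to expect a large loss. Stationary defenders must close every route of every attacker at once, whereas mobile defenders need only close the routes being tried. They can also lure many attackers into a region and lock them in.

Our contribution is to bound this advantage for defenders who deploy in advance against attackers who start in dead ends. The advantage can grow like $\sqrt{\log\sigma}$ (Theorem 1). It is at most a constant factor on grids with obstacles (Theorem 2), and at most a logarithmic factor on every graph (Theorem 3). The upper bounds depend on neither the size of the map nor the number of attackers.

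### 1.1 Related Works

The closest comparison of moving and stationary blockers is due to Fomin et al. (2021). In their rendezvous game two agents try to meet, and two mobile blockers can replace an arbitrarily large separator, even in a planar graph. Our upper bounds show that APP, where destinations are fixed, behaves differently. Other related models are guarding a subgraph against one intruder (Fomin et al., 2011) and path-finding among crashed agents, which never move again (Okumura and Tixeuil, 2023).

A stationary defense is a vertex multicut, and vertex-disjoint attack routes require one mobile defender each. This gives no bound on $\sigma/\mu$, because multicuts can be arbitrarily large in planar instances without two disjoint routes (Garg et al., 1997). For grids we use the planar flow theorems of Tardos and Vazirani (1993) and Séguin-Charbonneau and Shepherd (2021). The new step is to execute overlapping routes, without collisions, against moving opponents.

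In general graphs, the passage from multicuts to flows already loses a logarithm, and rounding to constant congestion as in Chekuri and Ene (2013) loses more. Theorem 3 therefore avoids flows. Its proof borrows recursive splitting along small cuts (Chekuri et al., 2005), tangles (Robertson and Seymour, 1991), and the encoding of disjoint paths by matchings (Ingleton and Piff, 1973).

The construction for Theorem 1 was inspired by the $\mathbb Z_2$-covers of Arzhantseva et al. (2012) and the relative expanders of Arzhantseva and Tessera (2015).

### 1.2 The Reallocation Problem

We want to separate the value of moving during the attack from the initial race for positions. Both kinds of defenders therefore choose their initial vertices. Both also know which target belongs to which attacker, which the heuristics of Ivanová and Surynek do not assume. The objective is that of the decision version of APP: no attacker may ever reach its target.

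## 2 PRELIMINARIES

An instance consists of a finite undirected graph $G=(V,E)$ and a set of attackers. Attacker $a$ has a start $s(a)$ and a target $t(a)$. Starts are distinct, and so are targets.

After the defenders have chosen unoccupied vertices, the teams alternate, attackers first. In a turn, each member of the team waits or crosses an edge. Agents may neither share a vertex nor swap along an edge, but one may enter a vertex that a teammate is leaving. A *round* is one turn of each team. The attackers win when one of them reaches its own target.

**Definition 1.** The *mobile number* $\mu$ is the least number of defenders that can prevent the attackers from winning. The *stationary number* $\sigma$ is the least number that can do so without moving.

**Definition 2.** An instance is *parked* if every start has degree at most one and no start is a target.

In a parked instance, attackers that have not set off obstruct nobody. Well-formed infrastructures serve a similar purpose in cooperative path-finding (Čáp et al., 2015).

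An *attack path* is a path from $s(a)$ to $t(a)$ for some $a$. For $K\subseteq V$, let $\sigma(K)$ be the least number of vertices meeting every attack path contained in $K$.

In a parked instance, $\sigma=\sigma(V)$. Indeed, an attack path contains no start except its first vertex, so stationary defenders must meet every such path. Conversely, in a set meeting all attack paths, each start $s(a)$ can be replaced by $t(a)$.

For the upper bounds we strengthen the defenders. In the *relaxed game*, they may occupy any set of at most $d$ attacker-free vertices before each attackers' turn. Let $\mu^*$ be the least $d$ against which the attackers have no winning strategy in this game. Then $\mu^*\le\mu\le\sigma$, and $\mu^*\ge1$ whenever $\sigma\ge1$.

We write $N(K)$ for the set of vertices outside $K$ with a neighbor in $K$, and $N[K]=K\cup N(K)$. We abbreviate $K\cup\{v\}$ to $K+v$. Logarithms are to base 2.

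## 3 THEORETICAL PROPERTIES

We first show that reallocation can save more than any constant factor. In our construction, the branching vertices carry binary labels. An attacker sets off from a vertex with the same label as its target, but must pass a very different label on the way. There it can be locked out by a cheap barrier that freezes one bit of the label.

Fix a large integer $\ell$. The construction has four steps.

**Colors.** Take a cubic graph $\Gamma_0$ with girth greater than $\ell$ and $2^{O(\ell)}$ vertices (Erdős and Sachs, 1963). Color its edges independently and uniformly with $\kappa\ell$ colors. On a given path with $\ell$ edges, the probability that at least $\ell/4$ edges repeat an earlier color is at most $2^\ell\kappa^{-\ell/4}$. There are $2^{O(\ell)}$ such paths. For a large constant $\kappa$, we can therefore fix a coloring in which

$$\text{on every path with $\ell$ edges, at least $\ell/2$ colors occur exactly once.}\tag{1}$$

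**Labels.** The graph $\Gamma_1$ has vertices $(g,\xi)$, where $g\in V(\Gamma_0)$ and $\xi\in\{0,1\}^{\kappa\ell}$ is the *label*. Join $(g,\xi)$ to $(g',\xi')$ if $gg'$ is an edge of some color $i$ and $\xi,\xi'$ differ exactly in bit $i$. This graph is cubic and has $n=2^{\Theta(\ell)}$ vertices.

**Signs.** Mark each edge of $\Gamma_1$ independently with probability $1/2$. Call a cycle *odd* if it has an odd number of marked edges. After deleting a fixed set of at most $n/50$ vertices, at least $0.44n$ edges remain outside a spanning forest. The probability that no odd cycle remains is thus at most $2^{-0.44n}$. There are at most $2^{0.15n}$ such sets, so we can fix a marking in which no set of at most $n/50$ vertices meets every odd cycle.

Let $\Gamma_2$ have vertex set $V(\Gamma_1)\times\{0,1\}$. Each edge of $\Gamma_1$ lifts to two edges, which change the last coordinate exactly when the edge is marked. The graph $\Gamma_2$ is cubic, has $3n$ edges, and inherits the colors and labels.

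**Corridors and hub.** Put $M=\lceil 9n/\sqrt\ell\,\rceil$. Replace each edge of $\Gamma_2$ by a *corridor*, a path whose interior consists of $2M$ vertices, then a *gate* of $n+2M+2$ vertices, then $2M$ more vertices. The vertices of $\Gamma_2$ are the *branch vertices*. Add a *hub* adjacent to all vertices constructed so far. Finally, for each $q\in V(\Gamma_1)$, add an attacker that starts on a new leaf attached to $(q,0)$ and has target $(q,1)$.

**Theorem 1.** *There are parked instances with arbitrarily large $\sigma$ and $\sigma=\Omega(\mu\sqrt{\log\sigma})$. All their vertices except one have degree at most four.*

*Proof.* We show that the instance above has $n/50<\sigma\le n$ and $\mu\le2M+1$. This suffices, since $\log n=\Theta(\ell)$.

*Stationary defenders.* Occupying all targets gives $\sigma\le n$. Given at most $n/50$ stationary defenders, assign to each one off the hub a branch vertex: its own position if that is a branch vertex, and an end of its corridor otherwise. Project these vertices to $\Gamma_1$. Some odd cycle avoids the projections. For $q$ on this cycle, the cycle lifts to a defender-free path from $(q,0)$ to $(q,1)$. Hence $\sigma>n/50$.

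*Using the hub.* Now take $2M+1$ mobile defenders, one on the hub. In one turn, the hub defender can step to an empty gate vertex while another defender steps onto the hub. In effect, one of the other $2M$ defenders can jump to any gate in each round, and the hub stays closed to attackers. Every gate has an empty vertex, since it has more vertices than there are agents. To *close* an edge of $\Gamma_2$ is to put a guard in its gate.

*Exposure.* An attacker becomes *exposed* when it first visits a branch vertex whose label differs from that of its target in at least $\ell/2$ bits. That vertex is its *anchor*.

An attacker must become exposed before reaching its target. To see this, follow its walk in $\Gamma_2$ from $(q,0)$, cancelling immediate reversals. The length of the reduced walk changes by one per step. At $(q,1)$, the reduced walk projects to a nonempty closed walk without reversals in $\Gamma_0$, so its length exceeds $\ell$. At some earlier moment its length was exactly $\ell$, and (1) applies.

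*The strategy.* Divide time into epochs of $M$ rounds. The defenders maintain a growing set of *selected* colors. An exposed attacker is *pending* if the labels of its anchor and its target agree in all selected bits.

Put $b=n/\sqrt\ell$. At the end of each epoch, repeat the following while at least $b$ attackers are pending. Let $e_i$ count the edges of color $i$ in $\Gamma_2$, and let $p_i$ count the pending attackers whose anchor and target differ in bit $i$. Since $\sum e_i=3n$ and $\sum p_i\ge b\ell/2$, some color satisfies
$$p_i>0\quad\text{and}\quad e_i\le \frac{6n}{b\ell}\,p_i .$$
Select it. These $p_i$ attackers are never pending again. Hence the colors selected during the whole game have at most $6n^2/(b\ell)=6n/\sqrt\ell$ edges in total.

After the selections at the end of epoch $j$, let $E_j$ consist of all edges of selected colors and the three edges at the anchor of each pending attacker. Put $E_0=\emptyset$. Then $|E_j|\le 6n/\sqrt\ell+3b\le M$. During epoch $j+1$, the guards of $E_{j-1}$ stand still and other defenders close $E_j\setminus E_{j-1}$. At the end of that epoch, the guards of $E_{j-1}\setminus E_j$ are released. This takes at most $M$ jumps and $2M$ defenders off the hub.

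*Correctness.* Suppose $a$ becomes exposed in epoch $j$, with anchor $v$. It cannot reach a gate from $v$ by the end of epoch $j+1$. Let $j'\ge j$ be the first epoch after whose selections $a$ is not pending, or $\infty$ if there is none. If $j'>j$, guards on the three edges at $v$ stand still from the end of epoch $j+1$ to the end of epoch $j'+1$.

In either case, until the end of epoch $j'+1$ the attacker visits no other branch vertex and stays on the side of $v$ of all guards on these edges. If $j'$ is finite, then from that time on all edges of some color $i$ have permanent guards, where the labels of $v$ and $t(a)$ differ in bit $i$. These guards and the hub separate $v$, and hence $a$, from $t(a)$. ∎

## 4 SINGLE-STAGE ALLOCATION

To show that a stationary defense is nearly optimal, we give strategies with which the attackers defeat every much smaller mobile team.

### 4.1 Allocation on Grids

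**Lemma 1.** *For each $c$ there is a constant $C$ with the following property. If $r$ distinct attackers of a parked instance have attack paths that together use each vertex at most $c$ times, then $\mu^*\ge r/C$.*

*Proof.* All constants below depend only on $c$. Let $P_a$ be the path of $a$, and let $F$ be the union of the paths with their starts removed. Its maximum degree is at most $2c$. A *junction* is a vertex of degree at least three in $F$. A *cell* is a single junction or a component of $F$ minus the junctions. Such a component is a path or a cycle.

Suppose at least $r/2$ paths contain no junction. With their starts removed, two of them can meet only if one contains an end of the other. Their intersection graph thus has average degree at most $4c$, so at least $r/(8c+2)$ of them are pairwise disjoint. Against fewer defenders, an attacker can advance on one of these paths in every turn, and the attackers win.

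Otherwise retain only the $r'\ge r/2$ attackers whose paths contain a junction, leaving $F$ unchanged. The others stay on their starts. A retained path that meets a non-junction cell contains one of its ends, so every cell meets at most $2c$ retained paths.

Measure distances in the adjacency graph of the cells, whose degree is at most $2c$. The *ball* of a vertex is the union of the cells within distance two of its cell. Each ball meets at most a constant number $q$ of retained paths.

The ball of a vertex on a retained path is connected and contains a junction together with its neighbors. In a connected graph with a vertex of degree at least three, two agents can get from any placement to any other by single moves (cf. Kornhauser et al., 1984). Indeed, in a spanning tree containing three edges at that vertex, they can be brought to two of its neighbors and exchanged there, and all moves are reversible.

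*Posts and maneuvers.* Each retained attacker has a *post* on its path, initially its start. A *maneuver* is a fixed finite sequence of single moves inside a vertex set called its *zone*. We maintain three conditions:

- Posts in $F$ are at pairwise distance at least three.
- Zones of unfinished maneuvers are disjoint. Each contains its participants and their posts, and no other attacker.
- All remaining attackers stand on their posts.

Say that $a'\ne a$ *obstructs* $a$ if the post of $a'$ lies in $F$ and its ball meets $P_a$. Each attacker obstructs at most $q$ others. Hence at least $r'/2$ attackers have at most $2q$ obstructors.

For such an attacker $a$, let $w$ be the first vertex of $P_a$ after its post that lies outside the balls of its obstructors' posts. If there is none, let $w=t(a)$. The zone for $a$ consists of these balls, the post of $a$, and $w$. It meets a bounded number of cells. Consequently, at most a constant number $q'$ of retained paths come within distance four of it.

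Suppose there are $d<r'/(2q')$ defenders and at most $d$ unfinished maneuvers. We can choose $a$ with at most $2q$ obstructors so that $P_a$ is at distance more than four from all current zones. Its zone is then disjoint from them. Thus $a$ and its obstructors are in no current maneuver and stand on their posts. No other attacker is in the zone, because posts are far apart and an attacker posted at $w$ would obstruct $a$.

The new maneuver walks $a$ along $P_a$ to $w$. When the next vertex $v$ is held by an obstructor, use the two-agent observation in the ball of $v$ together with the current vertex of $a$. It takes $a$ to the vertex after $v$ and returns the obstructor to $v$. If $v=t(a)$, it takes $a$ to $v$ instead. Unless $w=t(a)$, we declare $w$ to be the post of $a$ as soon as the maneuver is created. All three conditions are preserved.

The attackers can therefore keep $d+1$ maneuvers unfinished at all times. In each turn some zone has no defender, and they make the next move of its maneuver. Every completed maneuver either wins or has advanced a post, and posts never move backward. So the attackers win. ∎

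**Theorem 2.** *There are an absolute constant $C$ and a polynomial-time algorithm that, for any parked instance on a planar graph of maximum degree at most four, finds a successful stationary defense with at most $C\mu$ defenders. In particular, $\mu\le\sigma\le C\mu$ for parked instances on 4-connected grids with obstacles.*

*Proof.* Let $f$ be the maximum value of a fractional packing of attack paths with unit edge capacities. Each attacker contributes at most one, since its start has degree at most one. We use two results on planar graphs:

- A set of $O(f)$ edges separating all terminal pairs can be found in polynomial time (Tardos and Vazirani, 1993).
- Some $\Omega(f)$ distinct pairs can be joined by paths that use each edge at most twice (Séguin-Charbonneau and Shepherd, 2021).

From the first set, discard any edge joining two starts, and place a defender on a non-start end of each remaining edge. This is a successful stationary defense of size $O(f)$. The paths in the second result use each vertex at most eight times, so Lemma 1 gives $f=O(\mu^*)$. ∎

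**Remark.** On grids, a start may also lie in open ground, meaning that the eight squares around it are passable and none is a start. Delete three of the four edges at each such start. The result is parked and its value $\mu^*$ is at most the original $\mu$, so the proof gives a defense $X$ for it of size $O(\mu)$. Whenever $X$ meets the ring of eight squares around such a start, add the whole ring. This costs a constant factor. An original attack path avoiding the enlarged set could be rerouted along rings disjoint from $X$, which is impossible.

### 4.2 Allocation on General Graphs

Here the attackers *pin* defenders. An attacker waits in front of a vertex whose release would give it progress, while its teammates pin further defenders. The danger, illustrated by Section 3, is that these teammates get locked away. We first develop a condition that prevents this.

Fix a parked instance with $\sigma\ge1$ and put
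$$h=\frac{\sigma}{5\log(2\sigma)}\le\frac\sigma5 .$$
Call $K\subseteq V$ *small* if $\sigma(K)<\sigma/5$. Single vertices and subsets of small sets are small. The instance is *breakable* if $V$ has a partition $K_1,X,K_2$ with $|X|\le h$, no edge between $K_1$ and $K_2$, and neither $K_i$ small. **In Lemmas 2–5 the instance is not breakable.**

If every component of $G[K\setminus X]$ lies in one of $K_1,\dots,K_r$, then
$$\sigma(K)\le|X|+\sigma(K_1)+\dots+\sigma(K_r).\tag{2}$$

**Lemma 2.** *If $K$ and $K'$ are small, $|N(K)|\le h$ and $|N(K\cup K')|\le h$, then $K\cup K'$ is small.*

*Proof.* Put $W=K\cup K'$. Applying (2) with $X=N(K)$ gives $\sigma(W)<3\sigma/5$. If $W$ is not small, then $V\setminus N[W]$ is small. Now (2) gives $\sigma<h+3\sigma/5+\sigma/5\le\sigma$, a contradiction. ∎

Consider a pair $(Z,J)$ of vertex sets. The *surplus* of $K$ is
$$\operatorname{sur}(K)=|N[K]\setminus J|-|K| .$$
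A set is *eligible* if it is small and disjoint from $Z$. It is *tight* if it is eligible and has surplus zero. The pair is *safe* if no eligible set has negative surplus. Removing vertices from $J$ preserves safety.

For example, let $Z=\emptyset$ and let $J$ be the positions of some attackers. Safety then says that every small region has at least as many boundary vertices outside $J$ as it contains such attackers.

A *matching* for $(Z,J)$ is an injection $\varphi:Q\to V\setminus J$ with $Q\subseteq V\setminus Z$ and $\varphi(v)\in N[v]$ for all $v\in Q$. It is *admissible* if $(Z\cup Q,\,J\cup\varphi(Q))$ is safe.

**Lemma 3.**

*(a) Every restriction of an admissible matching is admissible. In particular, $(Z,J)$ is safe if it has an admissible matching. An admissible matching extends to a matching whose domain contains any given eligible set.*

*If $(Z,J)$ is safe and $|J|\le h$, the following also hold.*

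*(b) If $K,K'$ are tight, so are $K\cup K'$ and $K\cap K'$. Moreover, $(N[K]\cap N[K'])\setminus J\subseteq N[K\cap K']$.*

*(c) Every matching with a tight domain is admissible.*

*(d) For each $z\notin Z$, there is an admissible matching with domain $\{z\}$.*

*Proof.* (a) Let $\varphi$ be admissible with domain $Q\supseteq Q'$, and let $K$ be eligible and disjoint from $Q'$. The set $N[K]\setminus(J\cup\varphi(Q'))$ contains the disjoint sets $\varphi(K\cap Q)$ and $N[K\setminus Q]\setminus(J\cup\varphi(Q))$. It therefore has at least $|K|$ elements. The extension to any eligible $K$ follows from Hall's theorem applied to $K\setminus Q$.

For the other parts, note that $|N(K)|\le\operatorname{sur}(K)+|J|$ for every $K$. If $K$ is tight, $K'$ is eligible and $\operatorname{sur}(K\cup K')\le0$, then Lemma 2 makes $K\cup K'$ eligible. Hence for tight $K$ and eligible $K'$,
$$\operatorname{sur}(K\cup K')\ge0,\quad\text{and equality implies that $K\cup K'$ is tight.}\tag{3}$$

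(b) We have
$$\operatorname{sur}(K\cup K')+\operatorname{sur}(K\cap K')+\bigl|(N[K]\cap N[K'])\setminus(J\cup N[K\cap K'])\bigr|=\operatorname{sur}(K)+\operatorname{sur}(K')=0 .$$
The three terms on the left are nonnegative, so all vanish.

(c) If the domain $K$ is tight, then $\varphi(K)=N[K]\setminus J$. The new surplus of an eligible set $K'$ disjoint from $K$ equals $\operatorname{sur}(K\cup K')$, which is nonnegative by (3).

(d) The union $K$ of all tight sets avoiding $z$ is tight. By (3), $\operatorname{sur}(K+z)\ge0$, so there is a vertex $y\in N[z]\setminus(J\cup N[K])$. Every eligible $K'$ with $z\notin K'$ and $y\in N[K']$ has positive surplus. Thus $z\mapsto y$ is admissible. ∎

A safe pair with $|J|\le h$ therefore has a largest tight set $K^*$. Define its *closure* as $\operatorname{cl}(Z,J)=J\cup N[K^*]$. The definitions give two facts:

- For $v\notin J$, the pair $(Z,J+v)$ is safe exactly when $v\notin\operatorname{cl}(Z,J)$.
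- The *border* $\operatorname{cl}(Z,J)\setminus K^*$ contains $N(K^*)$ and has exactly $|J|$ vertices.

We now consider the relaxed game with $d\ge1$ defenders, where $14d\le h$. Put $m=6d+1$.

**Lemma 4.** *There is a squad of $m$ attackers whose sets $S$ of starts and $T$ of targets make $(\emptyset,S)$ and $(\emptyset,T)$ safe.*

*Proof.* Both pairs are safe for the empty squad. Suppose fewer than $m$ attackers have been chosen. The two borders have at most $12d\le\sigma/5$ vertices in total, and both largest tight sets are small. By (2), some attack path avoids both closures. Add its attacker. ∎

Attackers outside the squad stay on their starts. In the next lemma, $Y$ is the set of vertices at which defenders are being pinned.

**Lemma 5.** *Let $Z\subseteq B\subseteq V$, $Y\subseteq V$ and $p=|Y|$. At an attackers' turn, let the squad consist of halted attackers, standing in $B$, and active attackers, whose set $I$ of positions is disjoint from $B$. Suppose that:*

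1. *$(Z,B\cup I)$ is safe, $|B\cup I|\le h$, and $Y\subseteq\operatorname{cl}(Z,B)$;*
2. *at most $2p$ attackers are halted, $B$ has at most $p$ further vertices, and $|Z|\le p$.*

*Then the active attackers can force, in finite time, either a win or an attackers' turn at which some vertex of $Y$ has no defender. They can do so without entering $B$ and while keeping $(Z,B\cup I)$ safe.*

*Proof.* We use downward induction on $p$. If $p>d$, the current turn is as required. Let $p\le d$. Whenever we use a closure, Lemma 3(b)–(d) or the induction hypothesis, the second member of the pair will have at most $2m+d-1\le14d\le h$ vertices.

Let $K_0$ be the largest tight set of $(Z,B)$. Safety gives $I\cap N[K_0]=\emptyset$. Suppose $(Z',B')$ is safe, with $Z'\subseteq Z\cup I$ and $B'\supseteq B$. Then $K_0$ is eligible for this pair and has surplus $-|N[K_0]\cap(B'\setminus B)|$, which must be zero. Hence
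$$\operatorname{cl}(Z,B)\subseteq\operatorname{cl}(Z',B')\quad\text{and}\quad(B'\setminus B)\cap\operatorname{cl}(Z,B)=\emptyset.\tag{4}$$

**Choosing a runner.** Let $X$ be the border of $(Z,B)$, so $|X|=|B|\le3p$. Let $U$ be the union of the small components of $G-X$. It contains $K_0$ and is small by repeated use of Lemma 2. At most one component of $G-X$ is not small. Thus $R=V\setminus(U\cup X)$ is connected or empty, and it avoids $\operatorname{cl}(Z,B)$.

We have $N[U]\subseteq U\cup X$. Safety of $(\emptyset,T)$, applied to $U$, gives $|T\setminus R|\le|X|\le3p$. Safety of $(Z,B\cup I)$, applied to $U\setminus Z$, gives
$$|U|-|Z|\le|U|+|X|-|B|-|I\setminus R| ,$$
so $|I\setminus R|\le p$. There are at least $m-2p>4p$ active attackers. One of them, the *runner*, therefore has both its position and its target in $R$.

Fix a path in $R$ from the runner to its target. No vertex after the first is a start. It suffices to show how the runner takes one step, from $u$ to the next vertex $x$. Note that $x\notin\operatorname{cl}(Z,B)$, and in particular $x\notin Y$.

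Put $B_1=B+u$, and from now on let $I$ denote the positions of the *other* active attackers. The runner is halted in every use of the induction hypothesis. If such a use yields a win or a defender-free vertex of $Y$, we are finished, so we describe only the remaining outcome.

**Case 1: $x\in\operatorname{cl}(Z,B_1)$.** By (4), we may apply induction to $(Z,B_1,Y+x)$. This gives a turn at which $x$ has no defender. Safety ensures that $x\notin I$, and the runner moves to $x$.

We check that this move preserves safety. Let $J=B_1\cup I$, and let $K$ be the largest tight set of $(Z,B_1)$. Then $x\in N[K]$, $N[K]\cap I=\emptyset$, and $K$ is tight for $(Z,J)$. An eligible set $K'$ with negative surplus after the move must be tight for $(Z,J)$, with $x\in N[K']$ and $u\notin N[K']$. By Lemma 3(b), $K\cap K'$ is tight and $x\in N[K\cap K']$. This neighborhood avoids $I+u$, so $K\cap K'$ is also tight for $(Z,B)$. That contradicts $x\notin\operatorname{cl}(Z,B)$.

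**Case 2: $x\notin\operatorname{cl}(Z,B_1)$.** Write $J=B_1\cup I$ for the current positions. We will move the other active attackers until $x\notin\operatorname{cl}(Z,J)$. Then $(Z,J+x)$ is safe, and induction applied to $(Z,B_1+x,Y+x)$ lets the runner step safely to $x$.

We maintain an admissible matching $\varphi$ for $(Z,J)$, initially empty. While $x\in\operatorname{cl}(Z,J)$, we perform a *pass* consisting of three steps.

*Step 1: find the attackers in the way.* Let $K^*$ be the largest tight set of $(Z,J)$. Extend $\varphi$ to a matching whose domain contains $K^*$. Then $\varphi(K^*)=N[K^*]\setminus J$, so each vertex $v$ of this set has a *partner* $\varphi^{-1}(v)\in K^*$.

Build a list of vertices beginning with $x$. At each stage, let $K$ be the set of partners of the entries outside $I$. Append the first unlisted vertex of $N[K]\setminus B_1$, in an order of $V$ fixed once and for all. Stop when there is none. Every entry lies in $\operatorname{cl}(Z,J)\setminus B_1$, so the required partners exist.

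Let $H$ be the set of entries in $I$. At the end,
$$N[K]\setminus(B_1\cup H)=N[K]\setminus J=\varphi(K),\tag{5}$$
so $K$ is tight. Also $H\ne\emptyset$, since otherwise $K$ would be tight for $(Z,B_1)$ with $x\in N[K]$.

*Step 2: reserve a move for each of them.* Discard $\varphi$ outside $K$. By Lemma 3(c) and (a), its restriction to $K\cap H$ is admissible. Add this restriction to the pair, and apply Lemma 3(d) successively to the vertices of $H\setminus K$. This defines $\varphi$ on all of $H$ so that $(Z',B'\cup I')$ is safe, where
$$Z'=Z\cup H,\qquad B'=B_1\cup H\cup\varphi(H),\qquad I'=I\setminus H .$$
By (5), $N[K\setminus H]\setminus B'\subseteq\varphi(K\setminus H)$, and safety forces equality. Thus $\varphi$ is injective on $K\cup H$, and $K\setminus H$ is tight for $(Z',B')$.

*Step 3: make one reserved move.* Halt the runner and the attackers on $H$, and apply induction to $(Z',B',Y\cup\varphi(H))$. By (4), the last set has $p+|H|$ elements and lies in $\operatorname{cl}(Z',B')$. The counting hypotheses hold because $1+|H|\le2|H|$. By Lemma 3(a), the pair $(Z,J)$ stays safe while the attackers on $I'$ move.

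We reach a turn at which $y=\varphi(z)$ has no defender for some $z\in H$. By safety, $K\setminus H$ is tight for the current pair $(Z',B'\cup I')$, and $I'$ avoids $\varphi(K\setminus H)$. Apply Lemma 3(c) to this pair and this set. It shows that $\varphi$, with domain $K\cup H$, is admissible for the current $(Z,J)$.

No squad member stands on $y$. Nor is $y$ a start, since then $N[y]=\{y,z\}\subseteq B'$ would contradict the safety of $(Z',B')$. Move the attacker from $z$ to $y$ and redefine $\varphi(z)=z$. Neither the domain of $\varphi$ nor the union of $J$ with its image changes. Hence $\varphi$ remains admissible and $(Z,J)$ remains safe.

*Termination.* Encode the list of a pass as a word. Write 1 for an entry in $I$, 2 for an entry that is its own partner, and 0 for any other entry.

From one pass to the next, all entries other than $y$ and $z$ keep their letters and partners. The letter of $z$ rises from 1 to 2. If $y$ is listed, its letter rises from 0 to 1. The next list therefore agrees with the current one up to and including the first of $y,z$ to appear, and has a larger letter there.

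The words thus increase lexicographically. They have length at most $|V|$, so there are finitely many passes. This completes Case 2. ∎

**Theorem 3.** *Every parked instance with $\sigma\ge1$ satisfies*
$$\mu\le\sigma\le70\,\mu\log(2\sigma).$$
*In particular, $\sigma=O(\mu\log(2\mu))$. The same bounds hold with $\mu^*$ in place of $\mu$.*

*Proof.* Put $L=\log(2\sigma)$. We prove $\mu^*\ge\sigma/(70L)$ by induction on $\sigma$.

Suppose the instance is not breakable. If $14\mu^*\le h$, take $d=\mu^*$ and the squad of Lemma 4. Lemma 5 with $Z=B=Y=\emptyset$ then gives a win against $\mu^*$ defenders, a contradiction. Hence $\mu^*>h/14=\sigma/(70L)$.

Otherwise take a partition $K_1,X,K_2$ that breaks the instance. Delete from $G[K_i]$ the starts whose targets lie outside $K_i$. This leaves a parked instance with stationary number $\sigma_i=\sigma(K_i)$ and some relaxed number $\mu_i^*$. We have $\sigma-h\le\sigma_1+\sigma_2\le\sigma$ and $\sigma_i\ge\sigma/5$, so $1\le\sigma_i\le4\sigma/5$.

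Against fewer than $\mu_1^*+\mu_2^*$ defenders, at every turn some $K_i$ contains fewer than $\mu_i^*$ of them. The attackers play one turn of their winning strategy there and wait elsewhere. The turns played in each part form a legal play of its relaxed game, so one part is eventually won. Using induction and $\log(5/4)>1/5$, we obtain
$$\mu^*\ge\mu_1^*+\mu_2^*\ge\frac{\sigma-h}{70\,(L-1/5)}=\frac{\sigma}{70L}.\qquad∎$$

## CONCLUDING REMARKS

For parked attackers and informed defenders who deploy in advance, reallocation saves at most a constant factor on grids with obstacles. Theorem 2 also approximates the mobile number of such instances within a constant factor in polynomial time, without solving the game. In this setting, blocking well-chosen bottlenecks once is competitive with every multi-stage strategy.

On general graphs, the worst ratio $\sigma/\mu$ lies between $\Omega(\sqrt{\log\sigma})$ and $O(\log\sigma)$. We have not determined its exact order, and we conjecture that the lower bound is correct. We also do not know whether the ratio is unbounded on graphs of bounded degree, or whether it can exceed one on grids. Our results do not cover time limits, prescribed initial positions of defenders, or partial protection.
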